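# Short Proofs of Structure-Aware Consistency in Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference learning for language models replaces the pairwise ranking error by a surrogate loss. Mohri and Zhong (2026a) analyze this replacement through a structure-aware $\mathscr H$-consistency bound, its uniform-margin version, a bound under hard margin constraints, and an impossibility theorem for equicontinuous hypothesis sets. We prove all four at full strength by shorter, self-contained arguments. In the structure-aware bound, every best-in-class term cancels, and what remains is Markov's inequality. The hard-margin bound follows by replacing the surrogate with a single chord. The impossibility theorem follows by labeling one pair against an arbitrary hypothesis. The constants are unchanged, and several assumptions turn out to be unnecessary.

## 1 Introduction

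Language models are commonly aligned by training on comparisons between two responses. The number of misranked comparisons is hard to optimize, so methods such as DPO (Rafailov et al., 2023) minimize a convex function of the score difference instead.

Mohri and Zhong (2026a), cited below as [MZ], study what this guarantees for a restricted hypothesis set $\mathscr H$. Their title result, which we take as the main theorem, is a bound for surrogates shifted by a pair-dependent margin. It involves two best-in-class errors, two minimizability gaps and an approximation gap, and its proof decomposes conditional regrets. This suggests a question:

> *How much of that analysis do the guarantees require?*

We answer it for the main theorem and for the three other theorems in [MZ] that establish or rule out a general $\mathscr H$-consistency bound.

**Contributions.**

1. We prove the negative result [MZ, Theorem 4.3] without assuming that $\mathscr H$ contains zero or that the surrogate is monotone (Theorem 4.1).
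2. We prove the hard-margin bound [MZ, Theorem 5.1] from one chord inequality. This removes the monotonicity analysis of the conditional surrogate risk, which is the main step of the original proof (Theorem 5.1).
3. We prove the structure-aware bound [MZ, Theorem 6.6] by computing the difference of its two sides (Theorem 6.1). The uniform-margin bound [MZ, Theorem 6.2] becomes a special case (Corollary 6.2).

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Sections 4, 5 and 6 treat unconstrained, margin-constrained and margin-shifted ranking, and are independent of one another. Section 7 compares the proofs and discusses the role of the shift. No proof relies on a cited result.

## 2 Related Work

**Consistency of Ranking.** Comparing target and surrogate risks one input at a time is the method of Zhang (2004) and Bartlett et al. (2006). Awasthi et al. (2022) developed it for restricted hypothesis sets. Wills et al. (2026) apply the classical logistic bound to DPO, measuring excess risk against unrestricted predictors.

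The obstruction caused by equicontinuity is due to Mao et al. (2023a,b), as is the idea of concentrating the distribution on a nearly indistinguishable pair. Both [MZ] and Section 4 use their idea. Our version streamlines it.

**Linear Losses.** Van Rooyen et al. (2015) prove a regret bound for the linear, or unhinged, loss on bounded scores. Mohri and Zhong (2026b) obtain linear bounds for losses designed to be affine near zero. Section 5 also relies on an affine loss, which there serves as a minorant of an arbitrary convex surrogate away from zero. The comparator with score difference $\pm\gamma$ comes from [MZ]. The chord inequality is a textbook property of convex functions, but we have not seen it used for this theorem.

**Margin-Shifted Surrogates.** Dominating the 0-1 loss by a normalized monotone loss is the standard proof of Markov's inequality. [MZ] use this domination within their proofs, and their Section 7 records the resulting risk inequality for a uniform margin as a simplified bound. Our observation is that this risk inequality is *equivalent* to the full theorem, so the other steps can be omitted. The proofs in [MZ] are the only earlier ones we know for their three positive bounds.

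## 3 Preliminaries

**Preference data.** A triple $z=(x,y,y')$ consists of a prompt and two distinct responses. A label $w\in\{-1,+1\}$ records which response is preferred, and $(z,w)$ has distribution $\mathscr D$. The set $\mathscr H$ is a non-empty family of real scoring functions. For $h\in\mathscr H$, write $\Delta h(z)=h(x,y)-h(x,y')$.

**Losses and risks.** With $\operatorname{sign}(0)=1$, the target and surrogate losses are
$$
\mathsf L_{0\text{-}1}(h,z,w)=1_{w\ne\operatorname{sign}(\Delta h(z))},
\qquad
\mathsf L_\Phi(h,z,w)=\Phi(w\,\Delta h(z)).
$$
For any loss $\mathsf L$, define
$$
\begin{aligned}
\mathscr R_{\mathsf L}(h)&=\mathbb E[\mathsf L(h,z,w)],
&\mathscr R^*_{\mathsf L}&=\inf_{g\in\mathscr H}\mathscr R_{\mathsf L}(g),\\
\mathscr C_{\mathsf L}(h,z)&=\mathbb E[\mathsf L(h,z,w)\mid z],
&\mathscr C^*_{\mathsf L}(z)&=\inf_{g\in\mathscr H}\mathscr C_{\mathsf L}(g,z).
\end{aligned}
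$$
We omit the subscript for $\mathsf L_{0\text{-}1}$ and use the subscript $\Phi$ for $\mathsf L_\Phi$. As the statements in [MZ] presuppose, the functions being integrated are measurable and the best-in-class terms are finite.

**Minimizability gaps.** The minimizability gap is $\mathscr M_{\mathsf L}=\mathscr R^*_{\mathsf L}-\mathbb E[\mathscr C^*_{\mathsf L}]$. All four theorems concern the quantity
$$
\mathscr E_{\mathsf L}(h):=\mathscr R_{\mathsf L}(h)-\mathscr R^*_{\mathsf L}+\mathscr M_{\mathsf L}
=\mathscr R_{\mathsf L}(h)-\mathbb E[\mathscr C^*_{\mathsf L}].
\tag{1}
$$

## 4 Inconsistency without Constraints

Following [MZ], call $\mathscr H$ *regular* if $\operatorname{sign}(\Delta g(z))$ takes both values as $g$ ranges over $\mathscr H$, for every $z$. Call it *equicontinuous* if for each $\epsilon>0$ some triple $z$ satisfies $\sup_{g\in\mathscr H}|\Delta g(z)|<\epsilon$.

**Theorem 4.1 (Negative result).** *Let $\mathscr H$ be regular and equicontinuous, and let $\Phi\colon\mathbb R\to\mathbb R$ be continuous at $0$. Suppose that $f\colon[0,\infty)\to[0,\infty)$ is non-decreasing and that*
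$$
\mathscr E(h)\le f(\mathscr E_\Phi(h))
$$
*for all $h\in\mathscr H$ and all distributions. Then $f(t)\ge1$ for all $t>0$. Hence $f(0)\geq 1$ as well if $f$ is continuous at $0$.*

The idea is to choose the label last, so that any given hypothesis is wrong.

*Proof.* Fix $t>0$ and any $h\in\mathscr H$. Choose $\epsilon>0$ such that $\Phi$ varies by at most $t$ on $(-\epsilon,\epsilon)$, and take the triple $z$ given by equicontinuity. Put all the mass on $(z,w)$, where $w=-\operatorname{sign}(\Delta h(z))$. Then (1) reads
$$
\mathscr E_{\mathsf L}(h)=\mathsf L(h,z,w)-\inf_{g\in\mathscr H}\mathsf L(g,z,w).
$$
Regularity gives $\mathscr E(h)=1$, and the choice of $z$ gives $\mathscr E_\Phi(h)\le t$. Thus $1\le f(t)$. ∎

Convex functions on $\mathbb R$ are continuous, so this contains [MZ, Theorem 4.3].

## 5 $\mathscr H$-Consistency under a Margin Constraint

### 5.1 A Bound from One Chord

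**Theorem 5.1 (Hard-margin bound).** *Let $\gamma>0$, and let $\Phi\colon\mathbb R\to[0,\infty)$ be convex with $c:=\Phi(-\gamma)-\Phi(\gamma)>0$. Suppose that $\{\Delta g(z):g\in\mathscr H\}$ contains $\gamma$ and $-\gamma$ for every $z$. If $h\in\mathscr H$ satisfies $|\Delta h|\ge\gamma$ everywhere, then*
$$
\mathscr E(h)\le\frac{\mathscr E_\Phi(h)}{\Phi(-\gamma)-\Phi(\gamma)}.
$$

Replacing $\Phi$ by the line through its values at $\pm\gamma$ can only lower the loss of $h$. It leaves unchanged the loss of a comparator whose margin is exactly $\gamma$. For a line, the comparison is a direct calculation.

*Proof.* Let $\ell$ be the affine function that agrees with $\Phi$ at $\pm\gamma$. Its slope is $-c/(2\gamma)$. The convex function $\Phi-\ell$ vanishes at $\pm\gamma$, so it is non-negative outside $(-\gamma,\gamma)$.

Fix $z$, and let $s=\operatorname{sign}(\Delta h(z))$ and $p=\mathscr C(h,z)=\mathbb P(w\ne s\mid z)$. We claim that
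$$
\mathscr C(h,z)-\mathscr C^*(z)\;\le\;\max\{0,2p-1\}\;\le\;\frac{\mathscr C_\Phi(h,z)-\mathscr C_\Phi^*(z)}{c}.
\tag{2}
$$
The first inequality holds because every hypothesis has conditional error $p$ or $1-p$. The second is trivial if $p\le1/2$. Otherwise, take $g\in\mathscr H$ with $\Delta g(z)=-\gamma s$. Since $\mathbb E[ws\mid z]=1-2p$,
$$
\begin{aligned}
\mathscr C_\Phi(h,z)-\mathscr C_\Phi(g,z)
&\ge\mathbb E[\ell(w\Delta h)-\ell(w\Delta g)\mid z]\\
&=\frac{c}{2\gamma}\,(2p-1)\,(|\Delta h(z)|+\gamma)\;\ge\;c\,(2p-1).
\end{aligned}
$$
This proves (2), and its expectation over $z$ is the theorem. ∎

[MZ, Theorem 5.1] has the same conclusion under additional assumptions: $\Phi$ is non-increasing, $\mathscr H$ is regular, and every member of $\mathscr H$ has margin at least $\gamma$. For non-increasing $\Phi$, the condition $c>0$ says only that the coefficient is defined.

### 5.2 Consequences

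**DPO and the squared loss.** For $\Phi(u)=\log(1+e^{-\beta u})$ with $\beta>0$, we get $c=\beta\gamma$, which recovers [MZ, Corollary 5.2]. The theorem also covers the non-monotone loss $\Phi(u)=(u-\mu)^2$ with $\mu>0$, for which $c=4\mu\gamma$.

**Hypotheses that violate the margin.** The proof of (2) uses the margin of $h$ only at the triple $z$, and the left side of (2) never exceeds $1$. Under the same assumptions on $\Phi$ and $\mathscr H$, every $h\in\mathscr H$ therefore satisfies
$$
\mathscr E(h)\le \mathscr E_\Phi(h)/c+\mathbb P(|\Delta h|<\gamma).
$$

## 6 Approximate $\mathscr H$-Consistency of Shifted Surrogates

### 6.1 The Structure-Aware Bound

**Theorem 6.1 (Structure-aware bound).** *Let $\Phi\colon\mathbb R\to[0,\infty)$ be non-increasing, and let $\Gamma$ be a real function of $z$ with $\Phi(-\Gamma(z))>0$ everywhere. Define*
$$
\widetilde{\mathsf L}(h,z,w)=\frac{\Phi(w\Delta h(z)-\Gamma(z))}{\Phi(-\Gamma(z))},
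\qquad
\mathscr A_\Gamma=\mathbb E[\mathscr C^*_{\widetilde{\mathsf L}}]-\mathbb E[\mathscr C^*].
$$
*Then, for every hypothesis set $\mathscr H$, every distribution and every $h\in\mathscr H$,*
$$
\mathscr R(h)-\mathscr R^*+\mathscr M
\;\le\;
\big[\mathscr R_{\widetilde{\mathsf L}}(h)-\mathscr R^*_{\widetilde{\mathsf L}}+\mathscr M_{\widetilde{\mathsf L}}\big]+\mathscr A_\Gamma .
$$

Adding $\mathscr A_\Gamma$ replaces the surrogate baseline in (1) by the target baseline. The two sides then subtract the same number, and $\mathscr H$ plays no further part.

*Proof.* By (1), the left side is $\mathscr R(h)-\mathbb E[\mathscr C^*]$ and the right side is $\mathscr R_{\widetilde{\mathsf L}}(h)-\mathbb E[\mathscr C^*]$. The claim is therefore $\mathbb E[\mathsf L_{0\text{-}1}]\le\mathbb E[\widetilde{\mathsf L}]$. This holds because $\widetilde{\mathsf L}\ge0$ always, while a ranking error forces $w\Delta h\le0$ and hence $\widetilde{\mathsf L}\ge1$. ∎

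[MZ, Theorem 6.6] assumes $\Gamma=\Gamma(y,y')>0$ and $\Phi(0)>0$. These imply $\Phi(-\Gamma)\ge\Phi(0)>0$, so Theorem 6.1 contains that theorem.

### 6.2 The Uniform Shift

**Corollary 6.2 ($\gamma$-shifted bound).** *Let $\Phi\colon\mathbb R\to[0,\infty)$ be non-increasing, and let $\gamma\in\mathbb R$ satisfy $\Phi(-\gamma)>0$. Set $\Phi_\gamma(u)=\Phi(u-\gamma)$. Then every $h\in\mathscr H$ satisfies*
$$
\mathscr E(h)\le\frac{\mathscr E_{\Phi_\gamma}(h)}{\Phi(-\gamma)}+\mathscr A_\gamma,
\qquad\text{where}\quad
\mathscr A_\gamma=\frac{\mathbb E[\mathscr C^*_{\Phi_\gamma}]}{\Phi(-\gamma)}-\mathbb E[\mathscr C^*].
$$

*Proof.* Take $\Gamma\equiv\gamma$ in Theorem 6.1. The positive constant $1/\Phi(-\gamma)$ factors out of expectations and infima. ∎

For $\gamma>0$, this is [MZ, Theorem 6.2].

## 7 Discussion

### 7.1 Comparison with the Original Proofs

The proofs in [MZ] are already elementary. The table lists what ours remove.

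| Result in [MZ] | Steps removed | Assumptions removed |
|---|---|---|
| Theorem 4.3 | Use of the tie-breaking rule at zero; limit in $\epsilon$ | $0\in\mathscr H$; monotonicity of $\Phi$ |
| Theorem 5.1 | Identification of the best-in-class conditional error; reduction by symmetry; proof that the conditional surrogate risk is monotone, by comparing secant slopes on two intervals | Monotonicity of $\Phi$; margin of hypotheses other than $h$ |
| Theorem 6.6 | Conditioning on the triple; comparison of conditional infima; decomposition of the conditional regret and its termwise integration | $\Gamma>0$ and $\Phi(0)>0$, weakened to $\Phi(-\Gamma)>0$ |
| Theorem 6.2 | The entire separate proof | $\gamma>0$ |

### 7.2 The Role of the Shift

[MZ] interpret their bounds as showing that a positive margin is necessary for consistency. That interpretation is not part of the four formal statements, and we do not claim it. Corollary 6.2 holds equally at $\gamma=0$ whenever $\Phi(0)>0$.

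A uniform shift also leaves the obstruction of Section 4 in place. In the setting of Corollary 6.2, suppose that $\Phi$ is continuous and that $\mathscr H$ is regular and equicontinuous. For any $t>0$, the construction in Theorem 4.1, applied to $\Phi_\gamma$, gives a distribution with $\mathscr E(h)=1$ and $\mathscr E_{\Phi_\gamma}(h)\le t$. The corollary then forces
$$
\mathscr A_\gamma\ge1-t/\Phi(-\gamma).
$$
On these distributions, the approximation gap accounts for almost all of the ranking error.

## 8 Conclusion

The structure-aware and uniform-margin bounds are Markov's inequality with a common constant subtracted from both sides. The hard-margin bound reduces to a calculation for an affine loss, and the negative result needs only one adversely labeled pair. Since the shifted bounds are equivalent to an inequality that does not involve $\mathscr H$, their use for a particular model class depends on a separate estimate of the approximation gap.
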